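# A Short Convergence Proof for Semi-decentralized Zeroth-order Generalized Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the theorem of Zou and Lygeros that their regularized zeroth-order algorithm converges almost surely in strongly monotone stochastic games with affine coupling constraints. Existing analyses follow the moving solution of a regularized problem. We compare the iterates with fixed points only, and use one inequality twice. The first use shows that a running average of the iterates clusters only at equilibria. The second bounds the error of the last iterate by an affine function of that average. No regularized solutions, smoothed costs or almost-supermartingale lemma are needed. The proof covers every admissible choice of parameters, including a boundary case that the original estimates do not settle.**

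***Index Terms*—Stochastic generalized Nash equilibrium, zeroth-order algorithm, Tikhonov regularization, weighted averages, almost sure convergence.**

## I. Introduction

In a stochastic generalized Nash equilibrium (SGNE) problem, players who share constraints each minimize an expected cost. Zou and Lygeros [1] proposed an algorithm for the case in which only noisy cost values can be observed. The players follow two-point Gaussian gradient estimates [2] with step size $k^{-a}$, and a coordinator updates a multiplier with regularization weight $k^{-c}$. Their main result [1, Theorem III.1] is that the strategies and the multiplier converge almost surely.

The usual analysis of such methods follows the principle of iterative regularization [3]–[5]. One solves a regularized variational inequality for each $k$, proves that this Tikhonov sequence converges, bounds its increments, and shows that the iterates keep up with it. This is the route of [1]. It is also the route of the later rate analysis of Tatarenko and Kamgarpour [6], and of the recent mean-square analysis of a related method by Tatarenko and Hacker [7]. Both later works require $a+c<1$, whereas the theorem of [1] allows $a+c=1$.

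Two other lines of work are closer to our argument. For deterministic flows in continuous time, Cominetti, Peypouquet and Sorin [8] compare the trajectory directly with the least-norm solution; see also [9, Proposition 2.3]. This reduces convergence to showing that the cluster points of the trajectory are solutions. That step uses a velocity estimate with no direct counterpart for noisy iterates. For *averages* of the iterates, the same property has been known to be easy since Bruck [10]. Kaushik and Yousefian [11] use averages to obtain rates for regularized schemes, but return to the Tikhonov sequence for almost sure convergence.

Our observation is that the two lines fit together. The error term in the comparison with the least-norm solution is affine in the iterate, so only the cluster points of a suitable average matter. This average appears only in the proof, and the conclusion concerns the iterates themselves. The remaining tools are standard: Minty's lemma [12], a signed version of a recursion lemma of Xu [13], and the practice of summing the noise first and then arguing along a sample path [14]. Both lemmas are proved below, and no result of [1] is used.

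Section II states the game and its extension. Section III presents the algorithm and the theorem. Section IV treats the Cournot example and compares the proofs, and Section V concludes. The two main proofs are in the Appendix.

## II. Formulation of the Game

Norms are Euclidean, $(u;\lambda)$ is a stacked vector, and $\Pi_{\mathcal X}$ is the projection onto a closed convex set $\mathcal X$. We write $\mathrm{SOL}(\mathcal X,T)$ for the set of $x\in\mathcal X$ such that $\langle T(x),z-x\rangle\ge0$ for all $z\in\mathcal X$. The letter $C$ denotes deterministic constants independent of $k$.

### A. Stochastic Generalized Game

Player $i\in\{1,\dots,N\}$ chooses $u_i\in\mathcal U_i\subset\mathbb R^d$ and has expected cost $f_i(u)=\mathbb E[F_i(u;\xi_i)]$, defined for $u=(u_i,u_{-i})\in\mathbb R^{Nd}$. Given $A\in\mathbb R^{m\times Nd}$ and $\ell\in\mathbb R^m$, put

$$\mathcal U=\prod_i\mathcal U_i,\qquad \mathcal Q=\{u\in\mathcal U: Au\le \ell\},\qquad M=(\nabla_{u_1}f_1;\dots;\nabla_{u_N}f_N).$$

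A *variational SGNE* (VSGNE) of this game $\mathcal G$ is a point of $\mathrm{SOL}(\mathcal Q,M)$.

**Assumption 1.** *Each $\mathcal U_i$ is compact and convex. Each $f_i$ is continuously differentiable, and convex in $u_i$. Slater's condition holds: $\mathcal Q$ meets the relative interior of $\mathcal U$.*

**Assumption 2.** *$M$ is $\tau$-strongly monotone on $\mathcal U$ and $L_1$-Lipschitz on a neighborhood of $\mathcal U$.*

**Assumption 3.** *$\mathbb E[(F_i(u;\xi_i)-f_i(u))^2]\le D_1$ for all $i$ and $u$.*

*Remark II.1.* The polynomial growth assumption of [1] is not needed. Two other hypotheses are stated here in the sense in which [1] uses them.

- Assumption 2 is worded on $\mathcal Q$ in [1]. However, Appendix B of [1] applies strong monotonicity to the iterates, which lie only in $\mathcal U$, and the Lipschitz bound to Gaussian query points, which are unbounded. Assumption 2 asks for no more than that use. Neither proof treats operators that are monotone and Lipschitz on $\mathcal Q$ alone.
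- Slater's condition is listed in [1] for the local and the coupling constraints separately, but must be meant jointly. Otherwise the theorem fails: a single player minimizing $x^2+(y-1)^2$ over the unit disc subject to $x\le-1$ has no multiplier. We use the condition only to show that the extended game has an equilibrium, which the conclusion of the theorem requires in any case.

### B. Extended Game

The extended game $\mathcal G^0$ has an additional player, who chooses $\lambda\in\mathbb R^m_{\ge0}$ to minimize $\langle\lambda,\ell-Au\rangle$. Player $i$ now minimizes $f_i(u)+\langle\lambda,Au-\ell\rangle$ over $\mathcal U_i$. For $\eta=(u;\lambda)$ in $\mathcal X=\mathcal U\times\mathbb R^m_{\ge0}$, define

$$M^0(\eta)=\big(M(u)+A^\top\lambda;\ \ell-Au\big),\qquad \mathcal S=\mathrm{SOL}(\mathcal X,M^0).$$

Every player solves a convex problem, so the first-order conditions show that $\mathcal S$ is the set of Nash equilibria of $\mathcal G^0$. For $z=(y;\mu)\in\mathcal X$, the terms containing $A$ cancel in

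$$\langle M^0(\eta)-M^0(z),\eta-z\rangle=\langle M(u)-M(y),u-y\rangle\ge\tau\|u-y\|^2. \tag{1}$$

**Lemma II.1.** *Under Assumptions 1 and 2,*

$$\mathcal S=\{\eta\in\mathcal X:\ \langle M^0(z),\eta-z\rangle\le0\ \text{ for all }z\in\mathcal X\}. \tag{2}$$

*Moreover, $\mathcal G$ has a unique VSGNE $u^*$, and $\mathcal S=\{u^*\}\times\Lambda$ with $\Lambda$ nonempty, closed and convex.*

*Proof.* The inclusion $\subset$ in (2) follows from (1). For the converse, replace $z$ by $\eta+t(z-\eta)$, divide by $t$, and let $t\downarrow0$. By (2), $\mathcal S$ is closed and convex.

The VSGNEs are the fixed points of $u\mapsto\Pi_{\mathcal Q}[u-tM(u)]$ on $\mathcal Q$. The squared Lipschitz constant of this map is at most $1-2t\tau+t^2L_1^2$, which is below $1$ for small $t>0$. Hence there is exactly one VSGNE.

A point $(u;\lambda)\in\mathcal X$ lies in $\mathcal S$ exactly when $Au\le\ell$, $\langle\lambda,Au-\ell\rangle=0$, and $u$ minimizes $\langle M(u)+A^\top\lambda,\cdot\rangle$ over $\mathcal U$. These conditions give $\langle M(u),y-u\rangle\ge\langle\lambda,\ell-Ay\rangle\ge0$ for $y\in\mathcal Q$, so $u=u^*$.

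For $u=u^*$, they are the Kuhn–Tucker conditions for minimizing $\langle M(u^*),y\rangle$ over $y\in\mathcal U$ subject to $Ay\le\ell$, a problem that $u^*$ solves. A solution of a convex program with affine constraints has a multiplier whenever some feasible point lies in the relative interior of the domain [15, Theorems 28.2 and 28.3]. Thus $\Lambda\ne\emptyset$. □

Let $\lambda^*$ be the point of least norm in $\Lambda$, and put $\eta^*=(u^*;\lambda^*)$. Since $\lambda^*=\Pi_\Lambda[0]$,

$$\langle\lambda^*,\lambda-\lambda^*\rangle\ge0\qquad\text{for all }\lambda\in\Lambda. \tag{3}$$

## III. The Semi-decentralized Zeroth-order Algorithm

The algorithm of [1] starts from any $\eta_1\in\mathcal X$. (A starting point outside $\mathcal X$ enters it after one step.) It uses $h_k=k^{-a}$, $\sigma_k=k^{-b}$ and $r_k=k^{-c}$, where $0<a,b,c<1$ and

$$\sum_k h_kr_k=\infty,\quad \sum_k h_k^2<\infty,\quad \sum_k h_k\sigma_k<\infty,\quad \sum_k \frac{h_k^2}{\sigma_k^2}<\infty. \tag{4}$$

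### A. Primal updates: Two-point estimation

Let $\mathcal F_k$ be the history before iteration $k$. Player $i$ draws $v_{i,k}\sim\mathcal N(0,I_d)$ independently of $\mathcal F_k$. The player then observes $F_i(u;\xi_i)+\langle\lambda_k,Au-\ell\rangle$, doing so $T_1$ times at $u=(u_{i,k}+\sigma_kv_{i,k},u_{-i,k})$ and $T_2$ times at $u=u_k$. The samples of $\xi_i$ are independent of $(\mathcal F_k,v_{i,k})$. With $\tilde f_{i,k}$ and $\hat f_{i,k}$ denoting the two sample means, the update is

$$g_{i,k}=\frac{\tilde f_{i,k}-\hat f_{i,k}}{\sigma_k}\,v_{i,k},\qquad u_{i,k+1}=\Pi_{\mathcal U_i}[u_{i,k}-h_kg_{i,k}]. \tag{5}$$

### B. Dual updates: A deterministic bound

The coordinator sets

$$\lambda_{k+1}=\Pi_{\mathbb R^m_{\ge0}}[\lambda_k+h_k(Au_k-\ell-r_k\lambda_k)]. \tag{6}$$

The following crude bound lets us control the noise before we know that the iterates are bounded.

**Lemma III.1.** *Under Assumption 1 and* (4), *$\|\lambda_k\|\le C/r_k\le C/\sigma_k$.*

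*Proof.* Let $D=\max_{u\in\mathcal U}\|Au-\ell\|$. Since $r_{k+1}\le r_k$ and $h_kr_k\le1$, (6) gives

$$r_{k+1}\|\lambda_{k+1}\|\le(1-h_kr_k)\,r_k\|\lambda_k\|+h_kr_kD.$$

By induction, $r_k\|\lambda_k\|\le\max\{\|\lambda_1\|,D\}$. Finally, (4) forces $c\le1-a<b$, so $\sigma_k\le r_k$. □

### C. Convergence of the algorithm

Let $\varepsilon_k$ stack the estimation errors $g_{i,k}-M_i^0(\eta_k)$, where $M^0_i$ is the block of $M^0$ belonging to player $i$. Then (5) and (6) read

$$\eta_{k+1}=\Pi_{\mathcal X}[\eta_k-h_kG_k],\qquad G_k=M^0(\eta_k)+(\varepsilon_k;\,r_k\lambda_k). \tag{7}$$

All of the probability in the proof is in the next lemma.

**Lemma III.2.** *Under Assumptions 1–3 and* (4), *the following series converge almost surely:*

$$\sum_k h_k\varepsilon_k,\qquad \sum_k h_k\langle\varepsilon_k,u_k\rangle,\qquad \sum_k h_k^2\|G_k\|^2.$$

*Proof.* See Appendix A. □

We also need a version of [13, Lemma 2.5] without sign restrictions.

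**Lemma III.3.** *Suppose that $\alpha_k\in[0,1]$, $\sum_k\alpha_k=\infty$, $\delta_k\to0$, and $\sum_ke_k$ converges. If real numbers $x_k$ satisfy*

$$x_{k+1}\le(1-\alpha_k)x_k+\alpha_k\delta_k+e_k,$$

*then $\limsup_k x_k\le0$.*

*Proof.* Fix $\theta>0$, and put $t_k=\sum_{j\ge k}e_j$ and $s_k=x_k+t_k-\theta$. Since $t_k\to0$, for all large $k$,

$$s_{k+1}\le(1-\alpha_k)s_k+\alpha_k(\delta_k+t_k-\theta)\le(1-\alpha_k)s_k.$$

As $\sum_k\alpha_k=\infty$, this gives $\limsup s_k\le0$, that is, $\limsup x_k\le\theta$. □

**Theorem III.1.** *Let Assumptions 1–3 hold, and let $h_k=k^{-a}$, $\sigma_k=k^{-b}$, $r_k=k^{-c}$ with $0<a,b,c<1$ satisfy* (4). *For any $T_1,T_2\ge1$, the iterates $\eta_k$ of* (5)–(6) *converge almost surely to the Nash equilibrium $\eta^*=(u^*;\lambda^*)$ of $\mathcal G^0$. Here $u^*$ is the unique VSGNE of $\mathcal G$, and $\lambda^*$ is its least-norm multiplier.*

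*Proof.* See Appendix B. □

## IV. Application Scenario & Comparison of Proofs

The Cournot game of [1] has box constraints, a cap on total production, additive Gaussian noise, and

$$M_i(u)=\Big(2+\frac2N\Big)u_i+\frac2N\sum_ju_j-2p_0 .$$

This map is affine and strongly monotone, and Assumptions 1–3 hold. The simulations in [1] use $(a,b,c)=(0.85,0.3,0.15)$, which satisfies (4) with $a+c=1$.

On this boundary the original tracking estimate is not sufficient. The recursion [1, (32)] has a contraction coefficient of order $k^{-a-c}$, and an additive term of order $k^{a+c-2}$ caused by the motion of the Tikhonov sequence. When $a+c=1$, both are of order $1/k$, and an inequality $x_{k+1}\le(1-1/k)x_k+C/k$ does not force $x_k\to0$. Our comparison points do not move, so this term never arises and the boundary needs no separate treatment.

The table shows what becomes of each step of the original proof.

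| Step in [1] | Here |
|---|---|
| Smoothed costs, their gradient formula and moment bounds | One Taylor expansion |
| Existence, boundedness and convergence of the Tikhonov sequence | Not needed |
| Bound on its increments | Not needed |
| Transfer of the error from one regularized solution to the next | One running average |
| Almost-supermartingale lemma | $L^2$ martingale convergence and Lemma III.3 |

## V. Conclusions and Future Work

The convergence theorem of [1] follows from one inequality for the distance to a fixed point, combined with a running average. The argument covers the whole stated parameter range and needs no growth condition on the costs. It gives no rate. Whether it can be made quantitative under an error bound for the multiplier set is left for future work.

## References

[1] S. Zou and J. Lygeros, "Semidecentralized zeroth-order algorithms for stochastic generalized Nash equilibrium seeking," *IEEE Trans. Autom. Control*, vol. 68, no. 2, 2023, doi:10.1109/TAC.2022.3151225.

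[2] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, vol. 17, no. 2, pp. 527–566, 2017.

[3] A. B. Bakushinskii, "Methods for the solution of monotone variational inequalities that are based on the principle of iterative regularization," *Zh. Vychisl. Mat. Mat. Fiz.*, vol. 17, no. 6, pp. 1350–1362, 1977.

[4] J. Koshal, A. Nedić, and U. V. Shanbhag, "Regularized iterative stochastic approximation methods for stochastic variational inequality problems," *IEEE Trans. Autom. Control*, vol. 58, no. 3, pp. 594–609, 2013.

[5] A. Iusem, A. Jofré, and P. Thompson, "Incremental constraint projection methods for monotone stochastic variational inequalities," arXiv:1703.00272, 2017.

[6] T. Tatarenko and M. Kamgarpour, "Convergence rate of payoff-based generalized Nash equilibrium learning," arXiv:2411.08595, 2024.

[7] T. Tatarenko and L. W. Hacker, "Tikhonov regularization for monotone v-GNE problems with non-linear constraints," arXiv:2611.36188, 2026.

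[8] R. Cominetti, J. Peypouquet, and S. Sorin, "Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization," *J. Differential Equations*, vol. 245, no. 12, pp. 3753–3763, 2008.

[9] R. I. Boţ and D.-K. Nguyen, "Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals," arXiv:2406.00852, 2024.

[10] R. E. Bruck, "On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space," *J. Math. Anal. Appl.*, vol. 61, pp. 159–164, 1977.

[11] H. D. Kaushik and F. Yousefian, "A method with convergence rates for optimization problems with variational inequality constraints," arXiv:2007.15845, 2020.

[12] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, pp. 341–346, 1962.

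[13] H.-K. Xu, "Iterative algorithms for nonlinear operators," *J. London Math. Soc.*, vol. 66, no. 1, pp. 240–256, 2002.

[14] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

[15] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

## Appendix

### A. Proof of Lemma III.2

Write $v=v_{i,k}$. The multiplier term of the cost is affine in $u$, so

$$\tilde f_{i,k}-\hat f_{i,k}=\sigma_k\langle M_i^0(\eta_k),v\rangle+R_{i,k}+\zeta_{i,k}.$$

Here $R_{i,k}$ is the first-order Taylor remainder of $f_i$ at $u_k$, and $\zeta_{i,k}$ is the difference of the two sampling errors. Given $\mathcal F_k$ and $v$, the variable $\zeta_{i,k}$ has mean zero and second moment at most $4D_1$. Thus $\varepsilon_k=w_k+\beta_k$, where

$$w_{i,k}=(vv^\top-I_d)M_i^0(\eta_k)+\frac{\zeta_{i,k}}{\sigma_k}v,\qquad \beta_{i,k}=\frac{R_{i,k}}{\sigma_k}v.$$

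*The noise $w_k$.* Lemma III.1 and the compactness of $\mathcal U$ give $\|M^0(\eta_k)\|\le C/\sigma_k$. Since $\mathbb E[vv^\top]=I_d$,

$$\mathbb E[w_k\mid\mathcal F_k]=0,\qquad \sum_kh_k^2\,\mathbb E\|w_k\|^2\le C\sum_k\frac{h_k^2}{\sigma_k^2}<\infty .$$

As $u_k$ is bounded and $\mathcal F_k$-measurable, the partial sums of $\sum h_kw_k$ and $\sum h_k\langle w_k,u_k\rangle$ are martingales bounded in $L^2$. They therefore converge almost surely. Also, $\sum h_k^2\|w_k\|^2<\infty$ almost surely.

*The remainder $\beta_k$.* The series $\sum_k\|\sigma_kv_{i,k}\|^{2/b}$ and $\sum_kh_k\sigma_k\|v_{i,k}\|^3$ have finite expectation, so both are finite almost surely. By the first, $\sigma_kv_{i,k}\to0$. For all large $k$, the segment from $u_k$ to the query point therefore lies where $M$ is Lipschitz, and $\|\beta_{i,k}\|\le\frac12L_1\sigma_k\|v_{i,k}\|^3$. By the second, $\sum h_k\|\beta_k\|<\infty$, and hence also $\sum h_k^2\|\beta_k\|^2<\infty$.

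Adding the two parts shows that the first two series of the lemma converge. The third converges because $\|G_k\|\le C/\sigma_k+\|w_k\|+\|\beta_k\|$. □

### B. Proof of Theorem III.1

Fix a sample path on which the series of Lemma III.2 converge. Put $\alpha_k=2h_kr_k$, so that $\sum\alpha_k=\infty$. We consider only $k\ge k_0$, where $k_0$ is so large that $\alpha_k\le1$ and $r_k\le\tau$. Define the running average $\bar\eta_k=(\bar u_k;\bar\lambda_k)\in\mathcal X$ by

$$\bar\eta_{k_0}=\eta_{k_0},\qquad \bar\eta_{k+1}=(1-\alpha_k)\bar\eta_k+\alpha_k\eta_k. \tag{8}$$

*The basic inequality.* Fix $z=(y;\mu)\in\mathcal X$ and let $V_k=\|\eta_k-z\|^2$. The projection in (7) is nonexpansive, so

$$V_{k+1}\le V_k-2h_k\langle M^0(\eta_k),\eta_k-z\rangle-\alpha_k\langle\lambda_k,\lambda_k-\mu\rangle+e_k,$$

where $e_k=h_k^2\|G_k\|^2-2h_k\langle\varepsilon_k,u_k-y\rangle$. On our path, $\sum e_k$ converges for every $z$. So does $\sum r_ke_k$, by Abel's test. Now use (1) with $\tau\ge r_k$, together with $\langle\lambda_k,\lambda_k-\mu\rangle=\|\lambda_k-\mu\|^2+\langle\mu,\lambda_k-\mu\rangle$. This gives

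$$V_{k+1}\le(1-\alpha_k)V_k-2h_k\langle M^0(z),\eta_k-z\rangle-\alpha_k\langle\mu,\lambda_k-\mu\rangle+e_k. \tag{9}$$

Both inner products are affine in $\eta_k$. We absorb each in turn into the average.

*First use: the averages cluster only at equilibria.* Let

$$x_k=r_kV_k+\langle M^0(z),\bar\eta_k-z\rangle .$$

Multiply (9) by $r_k$, and use (8), $r_{k+1}\le r_k$ and $\langle\mu,\lambda_k\rangle\ge0$. The terms $\pm\alpha_k\langle M^0(z),\eta_k-z\rangle$ cancel, leaving

$$x_{k+1}\le(1-\alpha_k)x_k+\alpha_kr_k\|\mu\|^2+r_ke_k .$$

Since $r_kV_k\ge0$, Lemma III.3 gives $\limsup_k\langle M^0(z),\bar\eta_k-z\rangle\le0$. This holds for every $z\in\mathcal X$, so by (2) every cluster point of $(\bar\eta_k)$ lies in $\mathcal S$.

*Second use: the average controls the last iterate.* Take $z=\eta^*$ in (9). The first inner product is nonnegative because $\eta^*\in\mathcal S$, so we may drop it. By (8), the sequence

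$$x_k'=\|\eta_k-\eta^*\|^2+\langle\lambda^*,\bar\lambda_k-\lambda^*\rangle \tag{10}$$

then satisfies $x'_{k+1}\le(1-\alpha_k)x'_k+e_k$. Lemma III.3 gives $\limsup_k x'_k\le0$.

The last term of (10) is at least $-\|\lambda^*\|^2$, since $\lambda^*,\bar\lambda_k\ge0$. Hence $(\eta_k)$ is bounded, and so is $(\bar\eta_k)$. All cluster points of $(\bar\eta_k)$ lie in $\mathcal S$, so (3) gives $\liminf_k\langle\lambda^*,\bar\lambda_k-\lambda^*\rangle\ge0$. It follows from (10) that $\|\eta_k-\eta^*\|\to0$. By Lemma II.1, $\eta^*$ has the stated properties. □
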